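# Paying Pooled Gatekeepers: An Asymptotically Efficient Congestion-Blind Contract

Claude

*Autonomous unpublished manuscript*

**Abstract.** Front-line agents decide when to hand a customer to an expert. When they share customers and experts, the best decision depends on congestion and on the status of every colleague, yet pay formulas are individual and fixed in advance. We show that a fixed formula suffices in a large pool. Each of $k$ risk-neutral agents receives her own margin, less a constant charge for time spent queueing for a customer or an expert. Work is assigned by a lottery that releases some of it to other channels, and headcounts are displayed with noise. We consider a finite shift with short periods and no customer waiting room, in which shift length (in handling times) and the total variation of per-agent traffic are bounded. Every equilibrium then comes within $O(k^{3/4}\log k)$ of the total surplus of a fully informed planner. Agents may have independent private skills and effort costs and may use history-dependent strategies. The guarantee fails under piece rates and under exact headcounts. For steady-state loss systems with fixed protocols and unshared experts, we reduce the loss to $O(\sqrt k)$. If those agents are also identical and bear no effort costs, one formula for each $k$ has exactly the firm's best common protocols as its symmetric equilibria, at every arrival rate.

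## 1. Introduction

A customer service agent who fails to resolve a request can try again, walk the customer over to an expert (a *warm transfer*), or pass the customer on without context (a *cold transfer*). Dada, Hathaway and Kagan (2026) show how this choice should respond to upstream and downstream congestion. Their agent is paid a flat wage and obeys the firm. To handle several agents, they split traffic at random so that each agent faces a separate problem. A firm that instead pools self-interested agents meets three obstacles:

- **Externalities:** An agent who transfers early takes a customer whom a colleague could have served. An agent who claims an expert keeps that expert from a colleague. Paying each agent her own margin can lose about half of the profit (§5).
- **Intractability:** The optimal action depends on the status of every agent, and on skills and diagnoses that the firm may not observe.
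- **Rigid pay:** As Dada et al. note, compensation rarely changes with time or congestion during a shift.

Can a pay formula that ignores congestion lead a pool of agents to manage congestion almost optimally?

In §3 we formulate the pooled system as a dynamic game. In §4 we answer the question for large pools. The key term in the contract is a charge for queueing time, which turns the competition for customers and experts into prices. In §5 we obtain sharper results for steady-state systems with fixed protocols. All proofs are in the electronic companion (EC).

The paper contributes in three ways. First, under the routing and information assumptions of §3, we bound the loss in *every* equilibrium of the finite-player dynamic game. The benchmark is the optimal state-dependent control of the whole pool. Second, we show that neither the queueing charge nor the noise in the headcounts can simply be dropped. Third, for identical agents in steady state, we solve the common-protocol incentive problem exactly at every pool size.

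## 2. Overview and Related Literature

### 2.1 Overview

An agent's *margin* is the revenue from her requests less the expert fees for her transfers. We study the contract

$$\text{pay}=\text{base wage}+\text{own margin}-w\times\text{own queueing time}. \tag{1}$$

An agent who pauses, and so does not compete for work, is not charged.

When customers are scarce, agents queue longer for them. A new customer then becomes expensive, and agents stay longer with the current one. The queue for experts prices warm transfers in the same way. If $w$ is large, short waits generate these prices, so little capacity is wasted.

The difficulty is that agents are not price takers. A deviation changes what colleagues observe, and they may react to it for the rest of the shift.

### 2.2 Related Research

***Gatekeeper Compensation.*** Shumsky and Pinker (2003) design incentives for a privately informed gatekeeper, and Lee et al. (2012) study outsourcing contracts for a two-level process. Hathaway et al. (2023) test how an individual gatekeeper responds to incentives and congestion. Hathaway et al. (2026) study the externality created by physicians who pull patients from a shared pool. Our resolution process is that of Dada et al. (2026), with both of their sources of congestion now shared among agents.

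***Strategic Servers.*** Gilbert and Weng (1998), Cachon and Zhang (2007) and Gopalakrishnan et al. (2016) show that the allocation of work changes servers' incentives. The closest result is due to Zhan and Ward (2019), who design staffing, routing and pay to reach the first best in a large-system limit. Their servers each choose a fixed service rate in a stationary system, and pay is tuned to the primitives. We know of no earlier asymptotic efficiency guarantee for pooled servers that covers all history-dependent equilibria.

***Prices and Large Games.*** A lottery with a charge for participation is a form of proportional allocation (Kelly 1997). Summing the payoffs of fixed deviations is the smoothness method (Roughgarden 2015, Syrgkanis and Tardos 2013), which Feldman et al. (2016) combine with noise to prove efficiency in large games. That noisy aggregate monitoring prevents retaliation is shown by Green (1980), Fudenberg et al. (1998) and Pai et al. (2016). Our deviation follows a simulated system, as do the restless-bandit policies of Hong et al. (2023). The additional steps here concern queueing: an agent must hide her use of the shared streams, bound her waiting cost under arbitrary congestion, and keep to a schedule despite random delays.

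## 3. Pooled-Agent Model

### 3.1 Resolution Process

There are $k$ agents and $T$ periods. An exogenous public process $Z=(Z_t)$ with finitely many states determines probabilities $q_t$ and $a_t$. It need not be stationary or Markov. Given the path $Z$, a customer arrives in period $t$ with probability $q_t$ and an expert becomes available with probability $a_t$, all independently.

We call either event an *opening*. An opening that is not taken in its period is gone. Customers may then use a chatbot, and the revenue $r>0$ per request is measured relative to that outcome.

Agents have independent private types, drawn from finite distributions that may differ. Each request taken by an agent has an independent *seed*, drawn from a finite distribution that depends on her type. The seed determines the durations of the $S$ attempts and of the handoff, which attempt succeeds, her private signals, and her nonnegative effort cost for each attempt and handoff. Nothing about the seed is known before she takes the request.

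Attempts and handoffs are *activities*. Each lasts at least $\tau$ periods and cannot be interrupted. Taking a customer starts the first attempt. After a failed attempt, the agent has three ways to proceed.

**Continue:** She makes the next attempt.

**Warm Transfer:** She takes an expert opening, which starts the handoff and costs the firm $c^w\ge0$.

**Cold Transfer:** She passes the customer on at once, at a cost $c^c\ge c^w$.

She may pause between activities, with or without a customer. After period $T$ there are no openings, and requests in hand are finished by attempts or cold transfers. Each agent therefore takes at most $M=\lceil T/\tau\rceil$ openings.

*Surplus* is total margin less total effort cost. The *planner* observes the history of $Z$, the current openings, all types, and everything the agents have learned. It assigns the openings and dictates all actions. Let $W^*$ be its maximal expected surplus.

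### 3.2 Routing, Pay and Information

For $k\ge16$, set

$$b=\lfloor k^{1/4}\rfloor,\quad L=b^2,\quad \delta=\lfloor\tau/b\rfloor,\quad \bar r=\max\{r,c^c-c^w\},\quad w=\frac{2\bar r(1+\ln b)}{\delta}.$$

We assume that *periods are short*: $\tau\ge b$ and $q_t,a_t\le1/L$. This holds for every sufficiently fine discretization of Poisson streams with bounded rates.

**Routing:** In each period, an agent who is not in an activity may queue. She queues for a customer if she has none, and for an expert if she holds an unresolved request. If $n$ agents queue for an opening, each wins it with probability $1/(n+L)$. With probability $L/(n+L)$ it is *released*: the customer goes to the chatbot, or the expert turns to other work.

**Pay:** Agents are paid by (1), where queueing time counts the periods spent queueing without winning. Each agent maximizes expected pay less effort cost.

**Information:** An agent observes her own history, the history of $Z$, past releases, and a dashboard. The dashboard makes at most $M\sqrt k/8$ prescheduled readings. Each concerns the number $H$ of agents with some specified status, such as queueing or making a second attempt. It shows $y\in\{0,\dots,k\}$ with probability proportional to $\exp(-|y-H|/\sqrt k)$, as in McSherry and Talwar (2007). Agents do not otherwise observe or communicate with one another during the shift.

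A strategy profile is an *$\varepsilon$-equilibrium* if no agent can gain more than $\varepsilon$ in expectation by changing her strategy. The game is finite and has perfect recall, so an exact equilibrium exists.

## 4. Equilibrium Analysis

### 4.1 Efficiency of Every Equilibrium

With $q_t=a_t=0$ for $t>T$, measure the variation of per-agent traffic by

$$V=\frac{\tau}{k}\,\mathbb E\sum_{t=1}^T\big(|q_{t+1}-q_t|+|a_{t+1}-a_t|\big).$$

Under constant traffic, $V$ is the expected number of openings per agent in $\tau$ periods.

**THEOREM 1** *In the model of §3, the expected surplus $W$ of every $\varepsilon$-equilibrium satisfies*

$$W\ \ge\ W^*-k\varepsilon-\frac{3(2+V+\sqrt M)(3+2\ln b)}{b}\;kM\bar r. \tag{2}$$

*In particular, if $M$, $V$ and $\bar r$ are bounded, every equilibrium has $W\ge W^*-O(k^{3/4}\log k)$.*

The quantity $kM\bar r$ bounds the surplus of any policy. When $W^*$ is of order $k$, the ratio $W/W^*$ tends to one.

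The mechanism uses only $k$, $T$, $\tau$, the revenue and the expert fees. It needs no forecast, success probabilities or skill ratings. A change in traffic or case mix, for example after a chatbot upgrade, therefore requires no new charge.

If there are no effort costs, $W$ is the firm's profit before wages. The variable part of (1) can then be multiplied by any positive constant without changing the exact equilibria, so pay can be almost flat.

The proof gives each agent one deviation. She privately simulates the planner's system and copies her counterpart on a slightly slower clock. Whenever the counterpart takes an opening, she queues for up to $\delta$ periods. Two facts make this work:

- Her colleagues can hardly tell whether she is present, so they cannot aim their reactions at her (Lemma EC.1).
- Whatever the path of congestion, the costs of all $k$ deviations add up to little more than the charges collected in equilibrium (Lemma EC.2).

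The charges are payments within the system, so they cancel from the surplus.

### 4.2 The Roles of the Charge and the Dashboard

**THEOREM 2A** *Let $x\in(0,1)$ with $x^2k$ an integer. There are a population with two effort costs and two constant demand levels, both with $V\le1$, with the following property. If (1) is replaced by any fixed payment per request, then for any $L\ge0$ one of the demand levels has an equilibrium with $W\le6xW^*$.*

**THEOREM 2B** *Keep the mechanism of §3, but display the exact number of queueing agents after every period. For each $M$, there is an instance with $V=1/4$ and $W^*\ge kMr/5$ that has an $\varepsilon$-equilibrium with $W=0$, where $\varepsilon=r(L^{-2}+Mke^{-k/12})$.*

Theorem 2A shows that no piece rate retains a fixed share of the surplus across demand levels. In Theorem 2B, $k\varepsilon$ stays bounded as $k$ grows with $M$ fixed, so (2) fails. That equilibrium rests on threats that exact headcounts make possible. We do not claim that those threats are sequentially rational.

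## 5. Steady-State Operations

We now turn to the setting that is customary for strategic servers. Time is continuous and customers arrive in a Poisson stream of rate $\lambda$. Each goes to a uniformly chosen queueing agent and is lost if there is none. Experts are not shared: any wait for one is drawn independently and counted as handling time.

Each agent either stays out or chooses a fixed, possibly randomized, *protocol* that she applies independently to each request. A protocol has a mean surplus $v\le r$ and a mean time $m\ge\tau$ away from the queue, including any pause. The pairs $(m,v)$ available to agent $i$ form a convex set $\mathcal C_i$. Payoffs are long-run averages.

As shown in EC.3, agent $i$ handles requests at rate $1/(m_i+d_i)$. Her mean wait $d_i\le k/\lambda$ does not depend on her own protocol.

To see the cost of paying margin alone, take identical agents without effort costs, $\lambda=k$, cold transfers only, and a small $x>0$. The first attempt lasts $x$ and succeeds with probability $1/2$. The second lasts $2(1-x)$ and always succeeds. Let $c^c=r(1-2x)$. Always transferring gives $(m,v)=(x,r(\frac12+x))$, and never transferring gives $(1,r)$.

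For every $d\le1$ we have $(\frac12+x)/(x+d)>1/(1+d)$. Always transferring is thus dominant, and it earns the pool at most $kr(\frac12+x)$. Never transferring would earn $kr(1-o(1))$ as $k\to\infty$.

### 5.1 Heterogeneous Agents

Let $\bar W$ be the supremum of $\sum_i\theta_iv_i$ over $(m_i,v_i)\in\mathcal C_i$ and rates $\theta_i\ge0$ with $\sum_i\theta_i\le\lambda$ and $\theta_im_i\le1$. Long-run averages under any planner obey these constraints, so $\bar W$ bounds the optimal surplus rate.

**THEOREM 3** *In the steady-state model, use contract (1) with $w=r\sqrt k/(2\tau)$ per unit time. For every $\lambda$ and all sets $\mathcal C_i$, every pure or mixed equilibrium has surplus rate at least $\bar W-r\sqrt k/\tau$.*

### 5.2 Identical Agents

Now suppose that agents have no effort costs and share one set $\mathcal C$, which contains a protocol with $v>0$. The firm wants the most profitable common protocol, which depends on $\lambda$.

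Let $N$ be the number of busy servers in an Erlang loss system with $k$ servers. For $z>0$, choose the offered load so that $\mathbb EN/(k-\mathbb EN)=z$, and put $e(z)=\operatorname{Var}N/\mathbb EN$. Define

$$\Gamma_k(z)=(1+z)\exp\Big(-\int_1^z\frac{1-e(y)}{y}\,dy\Big).$$

**THEOREM 4** *Pay each agent her margin rate times $\Gamma_k(z)$, where $z$ is the ratio of her time away from the queue to her time in it. For every $k\ge1$, every $\lambda$ and every such $\mathcal C$, a protocol is a symmetric equilibrium if and only if it is a most profitable common protocol. Up to a constant factor, $\Gamma_k$ is the only positive differentiable multiplier with this property.*

For $k=1$ the multiplier is constant. For larger pools it rewards occupancy by exactly enough to offset the gain from taking colleagues' customers.

## 6. Conclusion

In a large pool, the firm need not compute the optimal transfer policy or tie pay to congestion. A constant charge for queueing time, with lottery routing and noisy headcounts, makes every equilibrium nearly efficient under the assumptions of Theorem 1.

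Several questions remain. The bound (2) is informative only for very large $k$, and we do not claim that its exponent is sharp. We do not know whether releasing openings is necessary in the dynamic game. Customer waiting rooms and risk-averse agents are also outside our analysis.

## Electronic Companion

### EC.1 Proof of Theorem 1

Put $\ell=3+2\ln b$, so that $w\delta+\bar r=\ell\bar r$. For either stream of openings, write $p_t$ for $q_t$ or $a_t$. Let $n_t$ be the number of agents queueing for that stream, and $n_t^{-i}$ the number other than $i$. An agent's *private draws* are her type, seeds and randomization. We omit the base wage.

**Step 1: One agent is almost invisible.** Fix agent $i$ and a strategy profile. In the *ghost game*, the lotteries and the dashboard operate as if $i$ were absent. Whenever she queues, she wins an extra opening independently with probability

$$h_t=p_t/(n_t^{-i}+L+1).$$

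Extend her strategy arbitrarily to histories that cannot arise in the real game.

Let $\omega$ record the releases, the other agents' wins and the dashboard readings. Given $Z$ and their private draws, the other agents' actions are functions of the past of $\omega$. In the ghost game, the law of $\omega$ does not depend on the strategy or private draws of $i$.

**LEMMA EC.1** *Conditional on $Z$ and all private draws, the laws of play in the real and ghost games differ by at most $\sqrt{2M}/b$ in total variation.*

*Proof.* Consider a period in which $i$ queues for a stream with $p>0$. In the real game there are three cases: she wins, the opening goes elsewhere, or there is no opening. They have probabilities $h$, $p-h$ and $1-p$. The same outcomes have ghost probabilities $h(1-p)$, $p(1-h)$ and $(1-p)(1-h)$. Within the second case, the recipient has the same law in both games.

Since $p\le1/L\le1/4$ and $h/p\le1/L$, the relative entropy of the real law with respect to the ghost law is

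$$-h\ln(1-p)+(p-h)\ln(1-h/p)-(1-h)\ln(1-h)\le2hp+\Big(\frac{h^2}{p}-h\Big)+h\le\frac{3h}{L}.$$

A lottery that she does not enter contributes zero. In the real game, the expected sum of $h_t$ over her queueing periods is her expected number of wins, which is at most $M$.

She changes a headcount by at most one. The log-likelihood ratio of a reading is therefore bounded in absolute value by $u=2/\sqrt k$, and its relative entropy is at most $u(e^u-1)\le8/k$. All readings together contribute at most $M/\sqrt k\le M/L$.

By the chain rule, the total relative entropy is at most $4M/L$. Pinsker's inequality gives the claim. ∎

**Step 2: The cost of queueing.** Given numbers $N_t\ge1$, put $h_t=p_t/N_t$ and

$$P(s,t)=\prod_{u=s}^t(1-h_u),\qquad I_s=\{s,\dots,s+\delta-1\},\qquad \underline p_s=\min_{t\in I_s}p_t.$$

Define

$$c(s;N)=w\sum_{t\in I_s}P(s,t)+\bar r\,P(s,s+\delta-1).$$

This is the expected cost of queueing from period $s$ for up to $\delta$ periods, with a penalty $\bar r$ for failing to win. It lies in $[0,\ell\bar r]$ and is nondecreasing in each $N_t$.

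**LEMMA EC.2** *For every such sequence $N$,*

$$\sum_s\underline p_s\,c(s;N)\le w\sum_{t=1}^TN_t+\frac{\bar r}{b}\sum_{t=1}^Tp_t.$$

*Proof.* Let $\gamma=\bar r/w$, so that $\delta=2\gamma(1+\ln b)$. Fix $s$ with $\underline p_s>0$. Write $d_t=1/h_t$, $P_t=P(s,t)$ and $\bar P=P_{s+\delta-1}$, with $P_{s-1}=1$. Sums over $t$ run over $I_s$. We claim that

$$\frac{c(s;N)}{w}\le\frac{d_s}{2}+\frac{h_s}{2}\sum_tP_td_t+\frac\gamma b. \tag{3}$$

Because $\sum_th_tP_t\le\sum_th_tP_{t-1}=1-\bar P$, the right side of (3) minus the left side is at least

$$\frac{h_s}{2}\sum_tP_th_t(d_t-d_s)^2+\Big(\frac{d_s}{2}-\gamma\Big)\bar P+\frac\gamma b. \tag{4}$$

This is nonnegative if $d_s\ge2\gamma$ or $\bar P\le1/b$.

Otherwise, $\sum_th_t\le-\ln\bar P<\ln b$, so

$$\sum_th_t(d_t-d_s)=\delta-d_s\sum_th_t\ge2\gamma.$$

Also $\sum_th_t/P_t=1/\bar P-1$. By Cauchy–Schwarz, $\sum_tP_th_t(d_t-d_s)^2\ge4\gamma^2\bar P$. Since $h_s>1/(2\gamma)$, the first term of (4) is at least $\gamma\bar P$. This proves (3).

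Now multiply (3) by $\underline p_s$ and sum over $s$. For $t\in I_s$ we have $\underline p_sd_t\le N_t$, and for each $t$ we have $\sum_{s\le t}h_sP(s,t)\le1$. Only periods up to $T$ contribute. Each of the first two terms thus sums to at most $\frac12\sum_{t\le T}N_t$. ∎

**Step 3: The deviation.** Fix an optimal policy of the planner. Agent $i$ simulates it using the actual $Z$ and her own type. She draws the simulated openings and the other simulated agents privately.

Let $\varphi(s)=s+\lfloor s/b\rfloor$. She copies her counterpart's period-$s$ actions in period $\varphi(s)$, and otherwise pauses. If the counterpart takes an opening, she queues for that stream from period $\varphi(s)$ until she wins, $\delta$ periods pass, or the shift ends.

- If she wins a customer, the real request supplies the counterpart's seed.
- If she fails to win a customer, she simulates the whole request and takes no real action for it.
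- If she fails to win an expert, she cold transfers and simulates the handoff from its conditional law.

She finishes a request held after $T$ as her counterpart does, replacing a warm transfer by a cold one.

This strategy is feasible. An activity of length $D\ge\tau$ satisfies $\varphi(s+D)\ge\varphi(s)+D+\delta$. Her queueing and her real activity therefore end before she must copy the next action. By then she has seen the activity's outcome and the required part of $Z$.

Given her type, seeds are i.i.d. and unseen before use. We may therefore draw one in advance for each of the counterpart's requests, whether or not she wins it. The simulation is then a function of $Z$ and her private draws, and it has the law of the planner's system.

Let $G_i$ be the counterpart's surplus, so that $\sum_i\mathbb EG_i=W^*$. Let $C_i$ be her queueing charges plus $\bar r$ for each failure to win. A missed customer reduces her surplus by at most $r$, and a missed expert by at most $c^c-c^w$. Her payoff is thus at least $G_i-C_i$, and $0\le C_i\le M\ell\bar r$.

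**Step 4: Summing the deviations.** Let the other agents follow the $\varepsilon$-equilibrium $\sigma$. Define

$$F_i=\sum c\big(\varphi(s);\,n^{-i}+L+1\big)\in[0,M\ell\bar r].$$

The sum is over the openings taken by counterpart $i$, each with its own period $s$ and stream.

In the ghost game, conditional on $Z$, the private draws and $\omega$, her wins are independent trials. Hence $\mathbb EC_i\le\mathbb EF_i$ there.

In that game her simulation is also independent of the others' play, given $Z$. We may therefore evaluate $F_i$ using a single copy $\Xi$ of the planner's system. This copy is common to all $i$ and independent of the game given $Z$.

The ghost law of the others' play is the same whether $i$ deviates or follows $\sigma$. Applying Lemma EC.1 once to each of these strategies gives

$$\mathbb E_{\rm dev}C_i\le\mathbb E_\sigma F_i+2M\ell\bar r\sqrt{2M}/b. \tag{5}$$

Put $N_t=n_t+L+1$ under $\sigma$. Each opening in $\Xi$ goes to at most one agent. Given $Z$, it occurs with probability $p_s$, independently of $N$. Thus

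$$\sum_i\mathbb E_\sigma F_i\le\mathbb E_\sigma\sum_{\text{streams}}\sum_{s\le T}p_s\,c(\varphi(s);N).$$

Write $p_s\le\underline p_{\varphi(s)}+(p_s-\underline p_{\varphi(s)})^+$. Since $\varphi$ is injective, Lemma EC.2 bounds the contribution of the first part.

The second part is at most the variation of $p$ between $s$ and $\varphi(s)+\delta-1$. Each increment of $p$ lies in at most $T/b+\delta\le2M\tau/b$ of these intervals. Over both streams, the second part therefore contributes at most $2\ell\bar rMVk/b$ in expectation.

Each $p_t$ is at most the total variation of $p$, so $\mathbb E\sum_t(q_t+a_t)\le MVk$. At most one queueing agent per stream and period escapes the charge. If $\Phi$ denotes the expected charges under $\sigma$, we obtain

$$\sum_i\mathbb E_\sigma F_i\le\Phi+2w(L+2)T+3\ell\bar rMVk/b. \tag{6}$$

Since $\delta\ge\tau/(2b)$, $L+2\le3b^2/2$ and $b^4\le k$, the middle term is at most $6\ell\bar rMk/b$.

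The agents' equilibrium payoffs sum to $W-\Phi$. Hence

$$W-\Phi\ge W^*-\sum_i\mathbb E_{\rm dev}C_i-k\varepsilon.$$

Substituting (5) and (6), and using $2\sqrt2\le3$, proves (2). ∎

### EC.2 Proofs of Theorems 2A and 2B

In both instances, a single attempt of length $\tau\ge k^2$ resolves every request. Take $T=M\tau$, $a_t=0$, constant $q$, and $\bar r=r$.

Suppose an agent queues whenever she is free and wins with probability at least $h$ each time. Her number of requests $X$ satisfies $\mathbb EX\ge h(T-\tau\mathbb EX)$, so

$$\mathbb EX\ge hT/(1+h\tau). \tag{7}$$

By splitting traffic at random among $g$ agents, the planner achieves (7) with $h=q/g$.

*Theorem 2A.* Let $r=1$. Give $x^2k$ agents zero effort cost and the rest a cost of $1-x$ per request. Let $\beta$ be the payment per request.

If $\beta\le1-x$, take $q\tau=k$. There is an equilibrium in which the high-cost agents never queue, so $W\le x^2kM$. By (7), $W^*\ge xkM/2$.

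If $\beta>1-x$, take $q\tau=x^2k$. Using only the zero-cost agents gives $W^*\ge x^2kM/2$. In any equilibrium, each high-cost agent handles at least the amount in (7) with $h=q/(k+L)$, since she could secure that amount.

The expected total number of requests handled is at most $khT\le x^2kM$, and $h\tau\le x^2$. The zero-cost agents therefore handle at most

$$khT\Big(1-\frac{1-x^2}{1+x^2}\Big)\le2x^2khT$$

requests. Hence $W\le(x+2x^2)x^2kM\le6xW^*$. ∎

*Theorem 2B.* Take no effort costs and $q\tau=k/4$. By (7), $W^*\ge kMr/5$. Let every agent pause until a positive queue is displayed, and afterwards queue whenever she is free. This profile has $W=0$.

A deviator gains at most $rq/(L+1)\le r/L^2$ in her first queueing period. Consider a later period. If at most $k/2$ customers arrived in the preceding $\tau$ periods, then at least $k/2$ agents queue whenever she does. Her expected gain from queueing is at most $r/(2\tau)-w/2<0$.

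By Chernoff's bound, the opposite event has probability at most $e^{-k/12}$. Such periods yield at most $rqTe^{-k/12}\le rMke^{-k/12}$ in total. ∎

### EC.3 Proofs of Theorems 3 and 4

We use the following result of Fakinos (1980). Consider a loss system with Poisson arrivals, uniform assignment among idle servers, and general service times with means $m_j$. The long-run probability that the idle set is $J$ is proportional to $|J|!\prod_{j\notin J}\lambda m_j$.

Let $n$ be the idle count in the system without agent $i$, and let $D_{-i}=\mathbb En$. Adding $i$ multiplies the weight of a state by $\lambda m_i$ if she is away and by $n+1$ if she queues. She is therefore away with probability $m_i/(m_i+d_i)$, where

$$d_i=(1+D_{-i})/\lambda.$$

This proves the facts stated in §5. The mean queue length with her present is

$$D=\frac{\lambda m_i\,\mathbb En+\mathbb E(n+1)^2}{\lambda m_i+\mathbb E(n+1)}\ge D_{-i}.$$

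If she stays out, $D=D_{-i}$.

*Theorem 3.* Fix a feasible point $(\theta_i,m_i,v_i)_i$ in the definition of $\bar W$. Agent $i$ can stay out if $\theta_i=0$. Otherwise she can use this protocol, with a pause that brings her mean away time to $1/\theta_i\ge\tau$. Her payoff is then

$$\frac{\theta_i(v_i-wd_i)}{1+\theta_id_i}\ge\theta_i(v_i-wd_i)-\theta_i^2d_i(v_i-wd_i)^+\ge\theta_iv_i-w\theta_id_i-\frac{r^2}{4w\tau^2}.$$

For every profile, $\sum_i\theta_id_i\le1+D$, and charges accrue at rate $wD$. Summing the equilibrium inequalities, in expectation if strategies are mixed, gives a surplus rate of at least

$$\bar W-w-\frac{kr^2}{4w\tau^2}=\bar W-\frac{r\sqrt k}{\tau}.\qquad∎$$

*Theorem 4.* In the Erlang system with offered load $A$, let $B$ be the blocking probability. Put $C=\mathbb EN=A(1-B)$, $I=k-C$, $z=C/I$ and $\eta=1-e$. A dot denotes $d/d\ln A$.

Differentiating the truncated Poisson law gives $\dot C=eC$ and $\dot B=BI$. It follows that

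$$\eta=\frac{IB}{1-B},\qquad \frac{\dot z}{z}=\frac{ek}{I},\qquad \frac{\dot\eta}{\eta}=I+\eta-\frac{eC}{I}.$$

In particular, $z$ increases from $0$ to $\infty$ with $A$, so $\Gamma_k$ is well defined. We first prove that

$$\dot\eta\ \ge\ \eta e\,\frac{\dot z}{z}\ \ge\ \eta e. \tag{8}$$

Let

$$\Psi=\frac{\eta}{ez}=\frac{I^2B}{(1-B)\operatorname{Var}N}.$$

Cauchy–Schwarz applied to $k-N$ gives $I^2\le(I^2+\operatorname{Var}N)(1-B)$. Thus $\Psi\le1$. This is equivalent to $ek/I\ge1$, the second inequality in (8). As $A\to\infty$, each of $I$, $\operatorname{Var}N$ and $1-B$ is asymptotic to $k/A$, so $\Psi\to1$.

Direct calculation gives

$$\dot\Psi/\Psi=g/(Ie),\qquad g=I(1+I)-ke(1+e).$$

The first inequality in (8) says that $g\ge0$. For $k=1$ we have $e=I$ and $g=0$. For $k\ge2$, any zero of $g$ has $I>e$ and $\dot e=-(1-e)ke^2/I$. At such a zero,

$$\begin{aligned}\frac{(1+e)(1+I)}{ke}\,\dot g&=(1+I)^2(1+2e)(1-e)-(1+2I)(1+e)(1+I-e-e^2)\\&=-(I-e)\big[1+e^2+I(1+e+2e^2)\big]<0.\end{aligned}$$

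So if $g\le0$ at some load, then $g<0$ at all larger loads. In that case $\Psi$ would decrease strictly from a value of at most one, contradicting $\Psi\to1$. This proves (8).

An agent with mean wait $d$ earns $v/(dK(m/d))$, where $K(z)=(1+z)/\Gamma_k(z)$. Under a common protocol the firm earns $\lambda v/\tilde K(\lambda m)$, where $\tilde K(A)=A/C$. Both $K$ and $\tilde K$ have elasticity $\eta$ in their own arguments.

A positive function of $y$ with elasticity $\eta$ is convex exactly when $d\eta/d\ln y\ge\eta(1-\eta)$. By (8), both functions are convex.

At a common protocol $(m^*,v^*)$, the ratio $m^*/d$ equals $z$ at load $\lambda m^*$. The two elasticities therefore take the same value $\eta^*$. For either objective, $(m^*,v^*)$ is optimal if and only if $v^*>0$ and

$$v\le v^*\big(1-\eta^*+\eta^*m/m^*\big)\quad\text{for all }(m,v)\in\mathcal C. \tag{9}$$

Necessity is the first-order condition on the convex set $\mathcal C$. Sufficiency holds because a convex denominator lies above its tangent. The symmetric equilibria are thus exactly the best common protocols.

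For uniqueness, fix $z$ and choose $\lambda$ and $m^*$ giving the corresponding load. Take a two-attempt process whose always-transfer and never-transfer protocols lie on the line in (9), on opposite sides of $m^*$. Their mixture $(m^*,v^*)$ is optimal for the firm. If it is an equilibrium under a multiplier $\Gamma$, the agent's first-order condition forces $(1+z)/\Gamma(z)$ to have elasticity $1-e(z)$ at $z$. Since $z$ was arbitrary, $\Gamma$ is proportional to $\Gamma_k$. ∎

## References

Cachon, G., F. Zhang. 2007. Obtaining fast service in a queueing system via performance-based allocation of demand. *Management Science* 53(3).

Dada, M., B. Hathaway, E. Kagan. 2026. Customer service operations: A gatekeeper framework. arXiv:2602.13998.

Fakinos, D. 1980. The M/G/k blocking system with heterogeneous servers. *Journal of the Operational Research Society* 31(10).

Feldman, M., N. Immorlica, B. Lucier, T. Roughgarden, V. Syrgkanis. 2016. The price of anarchy in large games. *Proceedings of STOC*.

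Fudenberg, D., D. Levine, W. Pesendorfer. 1998. When are nonanonymous players negligible? *Journal of Economic Theory* 79(1).

Gilbert, S., Z. Weng. 1998. Incentive effects favor nonconsolidating queues in a service system. *Management Science* 44(12).

Gopalakrishnan, R., S. Doroudi, A. Ward, A. Wierman. 2016. Routing and staffing when servers are strategic. *Operations Research* 64(4).

Green, E. 1980. Noncooperative price taking in large dynamic markets. *Journal of Economic Theory* 22(2).

Hathaway, B., E. Kagan, M. Dada. 2023. The gatekeeper's dilemma: "When should I transfer this customer?" *Operations Research* 71(3).

Hathaway, B., E. Kagan, J. Jones. 2026. One at a time? The personal productivity bias in emergency department patient assignment. arXiv:2605.24208.

Hong, Y., Q. Xie, Y. Chen, W. Wang. 2023. Restless bandits with average reward: Breaking the uniform global attractor assumption. *Proceedings of NeurIPS*.

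Kelly, F. 1997. Charging and rate control for elastic traffic. *European Transactions on Telecommunications* 8(1).

Lee, H., E. Pinker, R. Shumsky. 2012. Outsourcing a two-level service process. *Management Science* 58(8).

McSherry, F., K. Talwar. 2007. Mechanism design via differential privacy. *Proceedings of FOCS*.

Pai, M., A. Roth, J. Ullman. 2016. An antifolk theorem for large repeated games. *ACM Transactions on Economics and Computation* 5(2).

Roughgarden, T. 2015. Intrinsic robustness of the price of anarchy. *Journal of the ACM* 62(5).

Shumsky, R., E. Pinker. 2003. Gatekeepers and referrals in services. *Management Science* 49(7).

Syrgkanis, V., É. Tardos. 2013. Composable and efficient mechanisms. *Proceedings of STOC*.

Zhan, D., A. Ward. 2019. Staffing, routing, and payment to trade off speed and quality in large service systems. *Operations Research* 67(6).
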